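\documentclass{article}
\usepackage[total={6in,8in]}{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Depth Hierarchy of Deep Kernel Machines and Their Separation from Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep kernel machines, which are compositions of vector-valued functions from the reproducing kernel Hilbert space (RKHS) of random ReLU features. Two such layers are known to be exponentially stronger than one. We prove that $L+1$ layers are exponentially stronger than $L$, for every $L$. Under the uniform distribution on $[-1,1]^d$, an explicit classifier is approximated at depth $L+1$ with polynomial norm. At depth $L$, whatever the widths, any constant improvement over the zero predictor needs norm $\exp(\Omega(d\log d))$. This order is optimal, and it yields an exponential gap in the sample complexity of norm-regularized learning. We then show that no constant number of kernel layers can efficiently replace one layer of trainable neurons: approximating 2-layer ReLU networks of size $S$ at depth $L$ costs norm $\exp(S^{\Theta(1/L)})$ in the worst case. Both separations also hold for Gaussian, Laplace and Mat\'ern kernels. The main tool is a random restriction to curved submanifolds, on which a kernel layer becomes analytic.
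\end{abstract}

\section{Introduction}
\label{sec:intro}

A random features model \citep{Rahimi2008} draws its inner weights at random and trains only a linear map on top of them. With many features and a norm constraint, its hypothesis class is a ball in an RKHS. Such a model cannot adapt its features to the task, and in high dimension it fails even on a single ReLU neuron \citep{Yehudai2019}. A natural remedy is to stack several of these models,
\[
 F=f_L\circ\cdots\circ f_1\,,
\]
where each $f_j$ is a trainable vector-valued function of bounded RKHS norm. We call $F$ a deep kernel machine. Its lower layers learn the representation on which its upper layers act. Models of this form have representer theorems \citep{Bohn2019} and generalization bounds \citep{Maurer2016}. Their finite versions are used for inference in deep Gaussian processes \citep{Cutajar2017} and for provable layerwise learning \citep{Daniely2026}.

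To understand what stacking achieves, one has to ask: \emph{Does every additional kernel layer bring a substantial gain, and do a few such layers recover the power of trainable neurons?}

\citet{Sun2018} took the first step. Building on \citet{Eldan2016}, \citet{Daniely2017} and \citet{Lee2017}, they gave a composition of two functions of polynomial norm in the RKHS of random ReLU features that a single function can approximate only with norm $\exp(\Omega(d))$. They also showed that multilayer ReLU networks efficiently approximate deep kernel machines. Their lower bound comes from a lower bound for ReLU networks, and this route is obstructed at larger depths. For bounded targets and regular distributions, separating ReLU networks of constant depths beyond four would settle open problems on threshold circuits \citep{Vardi2020}. The recent hierarchy of \citet{Safran2026} for ReLU networks avoids the obstruction by using data at exponential distance from the origin, or equivalently an exponential Lipschitz constant.

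The usual lower bounds for kernel methods do not apply either. They use the fact that all predictors lie in one linear space fixed in advance \citep{Yehudai2019,Hsu2021}. Results on iterated kernels \citep{Bietti2021,Tian2025} also concern one fixed space. A deep kernel machine with two trainable layers is already outside this setting.

We answer both parts of the question by analyzing the compositions directly. Our proofs adapt two ideas from complexity theory, random restrictions \citep{Furst1984,Hastad1986} and pointer chasing \citep{Papadimitriou1984,Nisan1993}. The new ingredient is the restriction itself. It turns a few input coordinates into analytic functions of the others, in such a way that a whole kernel layer becomes analytic. Our contributions are as follows.
\begin{enumerate}
\item We separate depth $L+1$ from depth $L$ for every $L$, with polynomial norm on one side and the optimal $\exp(\Theta(d\log d))$ on the other (Theorem~\ref{thm:hierarchy}). The data are uniform on the cube, and the shallower machine may have arbitrary widths and skip connections. The separation carries over to sample complexity (Corollary~\ref{cor:learning}).
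\item We show that the norm needed at depth $L$ to approximate all 2-layer ReLU networks of size $S$ is $\exp(S^{\Theta(1/L)})$ (Theorem~\ref{thm:network}). Thus the simulation of deep kernel machines by ReLU networks has no converse at any constant depth.
\item We prove a restriction lemma for analytic maps (Lemma~\ref{lem:restriction}). It does not involve the kernel, so the lower bounds extend to the standard radial and neural tangent kernels (Proposition~\ref{prop:kernels}).
\end{enumerate}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:hierarchy} presents the depth hierarchy, and Section~\ref{sec:network} the comparison with ReLU networks. Section~\ref{sec:restriction} explains the restriction method. Complete proofs are in the appendices.

\section{Preliminaries on Deep Kernel Machines}
\label{sec:prelim}

Throughout, $\XX=[-1,1]^d$, $\PP$ is the uniform distribution on $\XX$, and $\|\cdot\|$ is the norm of $L^2(\PP)$. We write $|\cdot|$ for the Euclidean norm of a real or complex vector, $z\cdot z'=\sum_i z_iz_i'$, and $\tilde z=(z,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

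For a standard Gaussian $\omega\in\R^{m+1}$, random ReLU features on $\R^m$ induce the kernel
\begin{equation}
\label{eq:kernel}
 K(z,z')=2\E[\relu(\omega\cdot\tilde z)\relu(\omega\cdot\tilde z')]
 =K^\circ(\tilde z,\tilde z')\,,\qquad
 K^\circ(u,v)=|u||v|\,\kappa\Big(\frac{u\cdot v}{|u||v|}\Big)\,,
\end{equation}
where $\pi\kappa(t)=\sqrt{1-t^2}+(\pi-\arccos t)t$ \citep{Cho2009}. The Taylor coefficients $\kappa_p$ of $\kappa$ are nonnegative and sum to $1$. Since $\pi\kappa''(t)=(1-t^2)^{-1/2}$, we have $\kappa_p\ge cp^{-5/2}$ for even $p\ge2$.

We denote the RKHS by $\HH$ in every dimension. A function $f(z)=\E[g(\omega)\relu(\omega\cdot\tilde z)]$ satisfies $\|f\|_\HH^2\le\E g^2$. For vector-valued $f$, we let $\|f\|_\HH^2$ be the sum of the squared norms of its components. From $\kappa(1)=1$ and $\kappa(t)\ge t$ we get
\begin{equation}
\label{eq:lipschitz}
 |f(z)|\le\|f\|_\HH|\tilde z|\,,\qquad |f(z)-f(z')|\le\|f\|_\HH|z-z'|\,.
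\end{equation}

\begin{definition}
A deep kernel machine of depth $L$ is a function $F(x)=z_L$ given by
\[
 z_0=x\,,\qquad z_j=f_j(z_{j-1})+B_jz_{j-1}\in\R^{m_j}\quad(1\le j\le L)\,,\qquad m_L=1\,,
\]
where the $B_j$ are matrices. Its norm is the largest of the numbers $\|f_j\|_\HH$ and $\|B_j\|_{\mathrm{op}}$, and its width is $\max_jm_j$. It is plain if every $B_j$ is zero.
\end{definition}

Plain machines are the compositions studied by \citet{Sun2018}. Those authors draw $\omega$ from the unit sphere, which multiplies the RKHS norm on $\R^m$ by $\sqrt{2(m+1)}$. Our lower bounds therefore hold in their normalization too. Our upper bounds use polynomial widths, so they change only by polynomial factors.

Finally, a 2-layer ReLU network $\sum_{i=1}^N\alpha_i\relu(v_i\cdot\tilde x)$ on $\XX$ has \emph{size} at most $S$ if $d$, $N$ and all $|\alpha_i|$ and $|v_i|$ are at most $S$.

\section{Separation of All Adjacent Depths}
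\label{sec:hierarchy}

The target is a chain of table lookups. Let $d\ge\max(2,L)$, $n=\lfloor d/L\rfloor$ and $T=d^{40L}$. Call one input coordinate $x_0$, and arrange $(L-1)n$ others into tables $(x_{j,a})_{0\le a<n}$ for $1\le j<L$. Define
\begin{equation}
\label{eq:target}
 t_1=x_0\,,\qquad t_{j+1}=x_{j,\,\lfloor Tt_j\rfloor\bmod n}\,,\qquad h_L(x)=(-1)^{\lfloor Tt_L\rfloor}\,.
\end{equation}
Each value selects the entry to be read from the next table, and the last value determines the label.

\begin{theorem}
\label{thm:hierarchy}
Let $L\ge1$, $d\ge\max(2,L)$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] There is a plain machine $F$ of depth $L+1$, width $d+2$ and norm at most $(d^L/\epsilon)^C$ with $\|F-h_L\|\le\epsilon$.
\item[(b)] For $R\ge1$, every machine $F$ of depth $L$ and norm at most $R$, of any width, satisfies
\[
 \|F-h_L\|^2\ge1-\frac{CL^4\log(dR)}{d\log d}\,.
\]
\item[(c)] For fixed $L$ and $\epsilon$, the function $h_L$ is within distance $\epsilon$ of a 2-layer ReLU network of size $\poly(d)$, and of a single function in $\HH$ of norm $\exp(O(d\log d))$.
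\end{enumerate}
\end{theorem}

The zero predictor has error $1$. For fixed $L$, parts (b) and (c) show that the norm needed to reach error $1/2$ is $\exp(\Theta(d\log d))$ at each of the depths $1,\dots,L$. It drops to $\poly(d)$ at depth $L+1$. One may also take the machine in (a) as the target. That target is exactly a composition of $L+1$ functions of polynomial norm, and its Lipschitz constant is polynomial. So Proposition~3 of \citet{Sun2018} holds at every depth, with $\exp(cd)$ improved to the optimal order.

\citet{Parkinson2024} turned a norm separation between 2-layer and 3-layer networks into a separation in learning, by noting that a small sample has an interpolant of small norm. Their argument now applies at all depths.

\begin{corollary}
\label{cor:learning}
Draw $m$ independent examples $(x_i,h_L(x_i))$ with $x_i\sim\PP$. Let $\hat F$ be any machine of depth $L$ whose norm is at most twice the infimum of the norms of the interpolating machines of depth $L$. With probability at least $1-d^{-d/2}$,
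\[
 \|\hat F-h_L\|^2\ge1-\frac{CL^4\log(dm)}{d\log d}\,.
\]
For fixed $L$, empirical risk minimization over the machines with the depth, width and norm in Theorem~\ref{thm:hierarchy}(a), clipped to $[-1,1]$, reaches error $2\epsilon$ with probability $0.99$ from $\poly(d/\epsilon)$ examples.
\end{corollary}

The first statement covers every minimizer of the empirical squared loss plus a strictly increasing function of the norm. Such a learner needs $\exp(\Omega(d\log d))$ examples if it is one layer too shallow.

\section{Approximation of Two-Layer ReLU Networks by Deep Kernel Machines}
\label{sec:network}

By Theorem~\ref{thm:hierarchy}(c), each target in the hierarchy is easy for a network with one trainable hidden layer. We now quantify how well kernel layers can replace such a layer. Let $R_L(S)$ be the infimum of those $R$ for which every 2-layer ReLU network of size at most $S$ is within distance $1/2$ of a machine of depth $L$ and norm at most $R$.

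\begin{theorem}
\label{thm:network}
For $S\ge C$ and $1\le L\le c\log S/\log\log S$,
\[
 \exp\big(S^{1/(400L)}\big)\le R_L(S)\le\exp\big(S^{C/L}\big)\,.
\]
For $S\ge C$ and $L\ge C\log S$ we have $R_L(S)\le S^C$. The upper bounds are attained by plain machines, with uniform approximation on $\XX$.
\end{theorem}

So polynomial norm requires depth $\Omega(\log S/\log\log S)$, and depth $O(\log S)$ is enough. The hard network is an additive model with $\|g\|=1$,
\begin{equation}
\label{eq:additive}
 g(x)=\sqrt{3/d}\,\sum_{i=1}^d\psi(Tx_i)\,,
\end{equation}
where $\psi$ has period $2$ and $\psi(t)=1-2|t|$ on $[-1,1]$. Two kernel layers can approximate any one summand, by first extracting $x_i$. The difficulty is to evaluate all the summands at once, and no amount of width removes it. This also explains why Theorem~\ref{thm:hierarchy} does not meet the obstruction of \citet{Vardi2020}. Their reduction is for ReLU networks, which can apply many sharp nonlinearities in parallel.

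\section{Analytic Restrictions of Kernel Layers}
\label{sec:restriction}

Let $\DD=\{t\in\CC:|t|<4\}$. We call a holomorphic map \emph{real} if it sends real points to real points.

\begin{definition}
A patch with free set $I\subset\{1,\dots,d\}$ and radius $\rho>0$ is a real holomorphic map $\Phi:\DD^I\to\DD^d$ such that $\Phi(w)_i=\xi_i+\rho w_i$ for $i\in I$, with constants $\xi_i$. We write $\E_\Phi$ for the expectation over $x=\Phi(W)$, where $W$ is uniform on $[-1,1]^I$. A subpatch of $\Phi$ is a patch $\Phi\circ\Psi$, where $\Psi:\DD^{I'}\to\DD^I$ is real holomorphic and $I'\subset I$. A map $\zeta:\R^d\to\R^m$ is analytic on $\Phi$ with bound $M$ if $\zeta\circ\Phi$ extends holomorphically from the real points to $\DD^I$, with $|\zeta\circ\Phi|\le M$.
\end{definition}

The identity is a patch of radius $1$ with distribution $\PP$. On any patch, the free coordinates are independent and uniform on intervals of length $2\rho$. Analyticity and constancy of a map pass to subpatches.

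\begin{lemma}[Restriction lemma]
\label{lem:restriction}
Let $d\ge C$, let $\Phi$ be a patch with free set $I$ and radius $\rho$, and let $k$ be an integer with $2\le k\le|I|-2$. Let $\zeta:\R^d\to\R^m$ be analytic on $\Phi$ with bound $M$. Assume that $\delta x_1,\dots,\delta x_d$ are among its coordinates, where $\delta>0$ and $\log(M/(\delta\rho))\le d^2$. Let $\mathcal L\subset\R^m$ be a union of at most $d^k$ lines, and let $\varphi:\R^d\to[0,1]$ be Borel. Then there is a subpatch $\Phi'$ of radius $d^{-30}\rho$ with
\begin{equation}
\label{eq:away}
 \sup_{v\in\DD^{I'}}|\zeta\circ\Phi'(v)-\zeta\circ\Phi'(0)|<\tfrac14\dist(\zeta\circ\Phi'(0),\mathcal L)\,,
\end{equation}
and it can be chosen in either of the following ways.
\begin{enumerate}
\item[(i)] Its free set has size $|I'|=|I|-k$, and $\E_{\Phi'}\varphi\le\E_\Phi\varphi+Cd^{-2}$. If $\Phi$ is the identity and $\zeta=(x,\delta x,1)$, the $k$ removed indices can be prescribed.
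\item[(ii)] Let $i\in I$. Let a Borel map $p:\R\to\{1,\dots,d\}$ take each value on at most a fraction $\lambda$ of every interval of length $2d^{-15}\rho$, and assume $\lambda(d-|I|+k+1)\le1/2$. Then we can arrange that $|I'|=|I|-k-1$, that $x_i$ equals a constant $t$ on $\Phi'$, that $p(t)\in I'$, and that
\[
 \E_{\Phi'}\varphi\le\E_\Phi\varphi+Cd^{-2}+\lambda(d-|I'|)\,.
\]
\end{enumerate}
\end{lemma}

In the application, $\zeta$ is the input of a layer and $\varphi$ is the loss. For suitable $k$, a layer is close to a sum of $d^k$ kernel sections, and each section is analytic away from one line. Hence \eqref{eq:away} makes the output of the layer analytic.

The idea behind the lemma is as follows. Let $\sigma$ be roughly the $k$th singular value of the derivative of $\zeta$. The map $\zeta$ spreads its values in $k$ directions at scale at least $\sigma$, so it typically stays at distance $\sigma/\poly(d)$ from all the lines. If we hold these $k$ directions fixed, we obtain a curved submanifold along which $\zeta$ moves at speed at most $\sigma\cdot\poly(d)$. The unknown scale $\sigma$ cancels. This is why neither the width nor the exponentially large Lipschitz constant of the machine affects the new radius.

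After $L$ restrictions, the whole machine is analytic on a patch of radius $d^{-30L}$. It is then almost uncorrelated with any oscillation of frequency $T=d^{40L}$ in a free coordinate. For \eqref{eq:additive}, almost all summands are still free. For \eqref{eq:target}, part (ii) ensures that $t_j$ is still free after $j$ layers.

The argument uses little about ReLU. Consider two families of kernels:
\begin{itemize}
\item \emph{dot product kernels} of the form $K^\circ(\tilde z,\tilde z')$ in \eqref{eq:kernel}, where $\kappa$ is any power series with nonnegative coefficients summing to $1$ and $1-\kappa(t)=O((1-t)^\alpha)$;
\item \emph{radial kernels} $K(z,z')=\int e^{-s|z-z'|^2}\dd\nu(s)$, where $\nu$ is a probability measure on $(0,\infty)$ and $1-K(z,z')=O(|z-z'|^{2\alpha})$.
\end{itemize}
Here $0<\alpha\le1$. The first family contains the normalized neural tangent kernels of bias-free ReLU networks acting on $\tilde z$. The second contains the Gaussian, Laplace and Mat\'ern kernels, and so covers the usual random Fourier features.

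\begin{proposition}
\label{prop:kernels}
Fix $L$ and a kernel from either family, and define machines using its RKHS. Then Theorem~\ref{thm:hierarchy}(b) holds with $CL^4$ replaced by a constant depending on $L$ and the kernel. The lower bound of Theorem~\ref{thm:network} holds for all sufficiently large $S$. For a radial kernel, $h_L$ is within distance $\epsilon$ of a machine of depth $L+1$, with skip connections, of norm $\poly(d/\epsilon)$.
\end{proposition}

\section{Conclusion}

Stacking random features models gives an exponential gain with every layer, yet no constant number of layers makes up for fixing the inner weights. Both facts follow from one property: a kernel layer of bounded norm becomes analytic once a limited number of directions are held fixed. Our results concern approximation and sample complexity in the RKHS model. They do not separate the depths of ordinary ReLU networks, and they do not show that gradient methods find the deeper machine. It also remains to close the $\log\log S$ gap in the depth needed for polynomial norm.

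\appendix

\section{Proof of the Restriction Lemma}
\label{app:restriction}

We need two auxiliary facts. The first is an averaged estimate in the spirit of Cartan's lemma. Its proof uses the Riesz decomposition and Jensen's formula for subharmonic functions; see \citet{Ransford1995}.

\begin{lemma}
\label{lem:flat}
Let $u$ be continuous on $\{w\in\CC^I:|w|_\infty<3\}$ and subharmonic in each variable, with values in an interval of length $B$. If $W$ is uniform on $[-1,1]^I$ and $0<s\le1/2$, then
\[
 \E\Big[\max_{v\in\CC^I,\ |v|_\infty\le s}u(W+v)-u(W)\Big]\le C|I|B\sqrt s\,.
\]
\end{lemma}

\begin{proof}
Assume $0\le u\le B$, and first let $|I|=1$. By Jensen's formula on the circle of radius $5/2$, the Riesz measure $\nu$ of $u$ has mass at most $CB$ in the disc of radius $2$. On that disc,
\[
 u(t)=H(t)+\int_{|\xi|<2}\log|t-\xi|\dd\nu(\xi)
\]
with $H$ harmonic. Both $u$ and the integral have $L^1$ norm at most $CB$ on the disc. Hence so does $H$, and $|\nabla H|\le CB$ for $|t|\le3/2$. For $t\in[-1,1]$, the inequality $\log(1+y)\le\sqrt y$ gives
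\[
 \max_{|v|\le s}u(t+v)-u(t)\le CBs+\int_{|\xi|<2}\sqrt{s/|t-\xi|}\dd\nu(\xi)\,.
\]
Since $\int_{-1}^1|t-\xi|^{-1/2}\dd t\le4$, the case $|I|=1$ follows.

In general, let $u_j(w)$ be the maximum of $u(w+v)$ over those $v$ with $|v|_\infty\le s$ that are supported on the first $j$ coordinates. When the other coordinates are fixed in $[-1,1]$, the function $u_{j-1}$ is continuous and subharmonic in the $j$th one. The first case gives $\E[u_j(W)-u_{j-1}(W)]\le CB\sqrt s$. Now sum over $j$.
\end{proof}

\begin{lemma}
\label{lem:volume}
Given at least $k+1$ linearly independent real vectors, let $V_j$ be the largest volume spanned by $j$ of them. Then $V_{k-1}V_{k+1}\le(k+1)V_k^2$.
\end{lemma}

\begin{proof}
Let the sets $A$ and $B$ attain $V_{k-1}$ and $V_{k+1}$. There is a unit vector $e$ in the span of $B$ that is orthogonal to $A$. Expanding a determinant along the row of $e$ gives $V_{k+1}\le V_k\sum_{b\in B}|e\cdot b|$. Adding $b$ to $A$ shows that $V_{k-1}|e\cdot b|\le V_k$ for each $b\in B$.
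\end{proof}

The choice of coordinates below follows the maximal volume principle of low-rank approximation \citep{Goreinov2001}.

\begin{proof}[Proof of Lemma~\ref{lem:restriction}]
Write $Z=\zeta\circ\Phi$, and let $W$ be uniform on $[-1,1]^I$. Put $J=\emptyset$ in case (i) and $J=\{i\}$ in case (ii). We use the scales
\[
 s=d^{-12},\qquad r=d^{-15},\qquad\beta=d^{-18},\qquad\tau=d^{-23},\qquad\theta=d^{-30}.
\]

\emph{Step 1: cubes on which volumes are stable.}
For $A\subset I\setminus J$, let $\partial_AZ$ be the exterior product of the vectors $\partial_lZ$, $l\in A$, and let $V_j(w)=\max_{|A|=j}|\partial_AZ(w)|$. The function $\log V_j$ is continuous and subharmonic in each variable. The coordinates $\delta x$ and Cauchy's estimate give $(\delta\rho)^j\le V_j(w)\le M^j$ for $|w|_\infty<3$. Thus Lemma~\ref{lem:flat} applies with $B=d^3$. By Markov's inequality, all but a fraction $Cd^{-2}$ of the points $w_0\in[-1,1]^I$ satisfy
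\begin{equation}
\label{eq:stable}
 V_j(w)\le2V_j(w_0)\qquad\text{for }j\in\{k-1,k,k+1\}\text{ and all complex }w\text{ with }|w-w_0|_\infty\le s\,.
\end{equation}
Partition $[-1,1]^I$ into cubes of side $2r$. Call a cube good if it contains such a point $w_0$. The other cubes have total probability at most $Cd^{-2}$.

Fix a good cube $Q$ and such a point $w_0\in Q$. Choose $A$ attaining $V_k(w_0)$, and set
\[
 I'=I\setminus(A\cup J)\,,\qquad\sigma=V_k(w_0)/V_{k-1}(w_0)\,.
\]
If $\Phi$ is the identity and $\zeta=(x,\delta x,1)$, all $k$-sets have the same volume, so $A$ can be prescribed. Let $\Pi$ be a real $k\times m$ matrix whose rows are an orthonormal basis of the span of $\partial_lZ(w_0)$, $l\in A$. Put $q=\Pi Z$ and $\Delta=\det(\partial_lq)_{l\in A}$. Then $|\Delta|\le V_k$, with equality at $w_0$. By \eqref{eq:stable} and the Schwarz lemma on complex lines through $w_0$,
\begin{equation}
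\label{eq:det}
 |\Delta(w)/\Delta(w_0)-1|\le12d^{-3}\qquad\text{on }U=\{w\in\CC^I:|w-w_0|_\infty<4r\}\,.
\end{equation}

\emph{Step 2: flows that nearly preserve volume.}
For $a\in\CC^k$ and $b\in\CC^{I'}$, define a holomorphic vector field $X$ on $U$ by
\[
 X_J=0\,,\qquad X_{I'}=b\,,\qquad (Dq)X=\sigma a\,.
\]
By Cramer's rule, \eqref{eq:stable} and \eqref{eq:det}, each $l\in A$ satisfies
\[
 |X_l|\le\frac{\sigma|a|V_{k-1}+|b|_1V_k}{|\Delta|}\le3(|a|+|b|_1)\,.
\]
Suppose that $|a|+|b|_1\le\beta$. A trajectory starting in $Q$ then moves by at most $3\beta$ in each coordinate in unit time, so it stays in $U$. Let $\Gamma_{a,b}$ be the time-one map. It is injective, holomorphic in the starting point and in $(a,b)$, and real for real data.

Let $\Theta(w)=(q(w),w_{I'},w_J)$. Then $\Theta\circ\Gamma_{a,b}=\Theta+(\sigma a,b,0)$ and $\det D\Theta=\pm\Delta$. Therefore
\[
 \det D\Gamma_{a,b}(w)=\Delta(w)/\Delta(\Gamma_{a,b}(w))=1+O(d^{-3})\,.
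\]
For real $a,b$, the image of $Q$ lies in the concentric cube $Q^+$ of side $2r+6\beta$, whose volume is $(1+O(d^{-2}))\mathrm{vol}(Q)$. So, given $W\in Q$, both $W$ and $\Gamma_{a,b}(W)$ are supported in $Q^+$ and have densities at most $(1+Cd^{-2})/\mathrm{vol}(Q^+)$. Both laws are thus close to the uniform law on $Q^+$, and
\begin{equation}
\label{eq:tv}
 d_{\mathrm{TV}}\big(\Gamma_{a,b}(W),W\big)\le Cd^{-2}\qquad\text{given }W\in Q\,.
\end{equation}

\emph{Step 3: most values are far from the lines.}
Fix a line $\ell$ of $\mathcal L$, and let $E=\{w\in Q:\dist(Z(w),\ell)\le\sigma\tau\}$. The set $\Pi\ell$ is a line or a point. Take a $(k-1)$-dimensional subspace of $\R^k$ orthogonal to its direction. The ball of radius $\beta$ in this subspace contains at least $(\beta/(3\tau))^{k-1}\ge d^{4(k-1)}$ points $a$ at mutual distance at least $3\tau$. On $\Gamma_{a,0}(E)$, the map $q$ is within $\sigma\tau$ of $\Pi\ell+\sigma a$. Hence the sets $\Gamma_{a,0}(E)$ are disjoint. They lie in $Q^+$, and each has volume at least $\mathrm{vol}(E)/2$. It follows that $\mathrm{vol}(E)\le4d^{-4(k-1)}\mathrm{vol}(Q)$. By a union bound over the lines, all but a fraction $4d^{4-3k}\le4d^{-2}$ of the points $w\in Q$ satisfy
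\begin{equation}
\label{eq:far}
 \dist(Z(w),\mathcal L)>\sigma\tau\,.
\end{equation}

\emph{Step 4: values move slowly along the level sets of $q$.}
Take $a=0$, and let $e=(DZ)X$. Then $\Pi e=0$. Split $\CC^m$ orthogonally into the row space and the kernel of $\Pi$. The component of $e\wedge\partial_AZ$ with $k$ factors in the row space has norm $|e||\Delta|$. On the other hand, $e\wedge\partial_AZ=\sum_{l\in I'}b_l\,\partial_lZ\wedge\partial_AZ$. By \eqref{eq:stable} and Lemma~\ref{lem:volume},
\[
 |e||\Delta|\le2|b|_1V_{k+1}(w_0)\le2d\sigma|b|_1|\Delta(w_0)|\,.
\]
So $|e|\le3d\sigma|b|_1$ on $U$. For $w\in Q$, define
\[
 \Phi_w(v)=\Phi(\Gamma_{0,\theta v}(w))\,,\qquad v\in\DD^{I'}\,.
\]
Since $|\theta v|_1\le4d\theta<\beta$, this is a subpatch with free set $I'$ and radius $\theta\rho$. Integrating the bound on $e$ along the flow gives
\[
 |\zeta\circ\Phi_w(v)-Z(w)|\le12d^2\theta\sigma<\sigma\tau/4\,.
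\]
Thus $\Phi_w$ satisfies \eqref{eq:away} whenever $w$ satisfies \eqref{eq:far}. In case (ii), $x_i$ equals $\xi_i+\rho w_i$ throughout $\Phi_w$.

\emph{Step 5: choice of the subpatch.}
Let $\mathcal G$ be the event that $W$ lies in a good cube and satisfies \eqref{eq:far}. In case (ii), require also that $p(\xi_i+\rho W_i)\in I'$. The set $I'$ depends only on the cube, and within a cube $\xi_i+\rho W_i$ is uniform on an interval of length $2r\rho$. So $\mathcal G$ fails with probability at most $Cd^{-2}$ in case (i), and at most $Cd^{-2}+\lambda(d-|I'|)<1$ in case (ii). Applying \eqref{eq:tv} with $b=\theta v$ and averaging over $v\in[-1,1]^{I'}$, we get
\[
 \E\big[\mathbf 1_{\mathcal G}\,\E_{\Phi_W}\varphi\big]\le\E_\Phi\varphi+Cd^{-2}\,.
\]
Because $0\le\varphi\le1$, the conditional mean of $\E_{\Phi_W}\varphi$ given $\mathcal G$ exceeds the left side by at most the failure probability. Take $\Phi'=\Phi_w$ for a point $w\in\mathcal G$ at which $\E_{\Phi_w}\varphi$ is at most this conditional mean.
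\end{proof}

\section{Proof of the Lower Bounds}
\label{app:lower}

We first replace each layer by a finite kernel expansion. A \emph{finite machine of order $k$} is a function $y_L$ on $\R^d$ given by $y_0=x$ and
\begin{equation}
\label{eq:finite}
 \zeta_j=(y_{j-1},\delta x,1)\,,\qquad y_j=\sum_{l=1}^{N_j}a_{j,l}K^\circ(c_{j,l},\zeta_j)+B_jy_{j-1}\,,\qquad\delta=d^{-k}\,.
\end{equation}
Here each $c_{j,l}$ has last coordinate $1$, and $N_j$, $|a_{j,l}|$, $|c_{j,l}|$ and $\|B_j\|_{\mathrm{op}}$ are at most $d^k$.

\begin{lemma}
\label{lem:finite}
There is an absolute constant $C_0\ge2$ with the following property. Let $d\ge2$, $R\ge1$ and $k\ge C_0L\log(dR)/\log d$. Every machine of depth $L$ and norm at most $R$ is within $d^{-2}$, uniformly on $\XX$, of a finite machine of order $k$ and the same depth.
\end{lemma}

\begin{proof}
By \eqref{eq:lipschitz}, $|\tilde z_j|\le M_0:=(3R)^L\sqrt{d+1}$ on $\XX$. Let $\gamma=1/(2M_0d^2)$. We apply matching pursuit \citep{Mallat1993}, starting with the residual $f=f_j$. As long as $|f(z)|>\gamma$ at some $z$ with $|\tilde z|\le M_0$, subtract $f(z)K(z,\cdot)/K(z,z)$ from $f$. This lowers $\|f\|_\HH^2$ by $|f(z)|^2/K(z,z)\ge\gamma^2/M_0^2$. The process therefore stops after at most $R^2M_0^2/\gamma^2$ steps. The sum $g_j$ of the subtracted terms has coefficients of length at most $R$ and norm at most $2R$. It is within $\gamma$ of $f_j$ wherever $|\tilde z|\le M_0$.

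For large $C_0$, the number of steps, $R$, $M_0$ and $1/\gamma$ are all at most $d^k$. Replace each center $z$ by $(z,0)$, with $0\in\R^d$. The Gram matrix is unchanged, so this extends $g_j$ to $d$ more variables with the same norm. Evaluating the extension at $(y_{j-1},\delta x)$ gives \eqref{eq:finite}. By \eqref{eq:lipschitz}, the errors $e_j=|y_j-z_j|$ satisfy $e_j\le3R(e_{j-1}+\gamma\sqrt d)$ on $\XX$. Hence $e_L\le2\gamma M_0=d^{-2}$.
\end{proof}

\begin{lemma}
\label{lem:extension}
Let $u\ne0$ and $\zeta_0$ be real vectors with $b=\dist(\zeta_0,\R u)>0$. Then $K^\circ(u,\cdot)$ extends holomorphically to the complex ball $|\zeta-\zeta_0|<b/4$, and $|K^\circ(u,\zeta)|\le|u||\zeta|$ there.
\end{lemma}

\begin{proof}
Write $\zeta=tu/|u|+y$ with $y\cdot u=0$. On the ball, $|\mathrm{Im}\,t|$ and $|\mathrm{Im}\,y|$ are at most $b/4$, and $|\mathrm{Re}\,y|\ge3b/4$. So
\[
 \mathrm{Re}(\zeta\cdot\zeta)=|t|^2-2(\mathrm{Im}\,t)^2+|\mathrm{Re}\,y|^2-|\mathrm{Im}\,y|^2>|t|^2\,.
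\]
The principal square root of $\zeta\cdot\zeta$ is therefore holomorphic, and $|t/\sqrt{\zeta\cdot\zeta}|<1$. The extension is $|u|\sqrt{\zeta\cdot\zeta}\,\kappa(t/\sqrt{\zeta\cdot\zeta})$. The bound holds because $|\kappa|\le1$ on the unit disc.
\end{proof}

\begin{lemma}
\label{lem:iterate}
Let $d\ge C$, $k\ge2$ and $(k+1)L\le d/2$, and consider a finite machine of order $k$. Starting from the identity patch $\Phi_0$, Lemma~\ref{lem:restriction} can be applied for $j=1,\dots,L$ to $\Phi_{j-1}$, $\zeta_j$ and the lines $\R c_{j,l}$ to produce $\Phi_j$. Either case may be used at each step, subject to the assumptions on $i$ and $p$ in (ii). The patch $\Phi_L$ has radius $d^{-30L}$, and $y_L$ is analytic on it with bound $\exp(d^2)$.
\end{lemma}

\begin{proof}
We show by induction that $\zeta_j$ is analytic on $\Phi_{j-1}$ with bound $d^{4kj}$. This is clear for $j=1$. At step $j$, the free set has at least $k+2$ elements, and
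\[
 \log(M/(\delta\rho))\le(4kL+k+30L)\log d\le d^2\,.
\]
So Lemma~\ref{lem:restriction} applies. By \eqref{eq:away} and Lemma~\ref{lem:extension}, $y_j$ is analytic on $\Phi_j$ with bound $2d^{3k}d^{4kj}$. Then $\zeta_{j+1}$ is analytic there with bound $d^{4k(j+1)}$. Finally, $d^{4k(L+1)}\le\exp(d^2)$.
\end{proof}

\begin{lemma}
\label{lem:correlation}
Let $y:\R^d\to\R$ be analytic with bound $\exp(d^2)$ on a patch $\Phi$ of radius $\rho$. Let $G$ be $y$ clipped to $[-A,A]$, where $1\le A\le d$. If $\chi:\R\to[-1,1]$ has period $2$ and mean zero, and $i$ is free, then
\[
 \big|\E_\Phi[G(x)\chi(Tx_i)]\big|\le CAd^2/(T\rho)\,.
\]
\end{lemma}

\begin{proof}
Fix the other free coordinates, and let $f(t)$ be $y\circ\Phi$ as a function of $t=w_i\in\DD$. For $s\in[-A,A]$ with $s\ne f(0)$, Jensen's formula shows that $f=s$ has at most $\log((e^{d^2}+A)/|f(0)-s|)$ solutions in $[-1,1]$. The total variation of the clipped function on $[-1,1]$ is the integral of the number of solutions over $s\in[-A,A]$. It is therefore at most $CAd^2$. The function $t\mapsto\chi(T(\xi_i+\rho t))$ has a primitive bounded by $2/(T\rho)$. Integration by parts finishes the proof.
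\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(b)]
Let $k=\lceil C_0L\log(dR)/\log d\rceil$. It suffices to show $\|F-h_L\|^2\ge1-CL^3k/d$. We may assume that $L^3k/d$ is below a small absolute constant, since otherwise the claim is trivial. Then the assumptions of Lemma~\ref{lem:iterate} hold. Take $y_L$ from Lemma~\ref{lem:finite}, let $G$ be $y_L$ clipped to $[-1,1]$, and put $\varphi=(G-h_L)^2/4$. Here \eqref{eq:target} defines $h_L$ on all of $\R^d$.

We choose the patches so that on $\Phi_j$ the values $t_1,\dots,t_{j-1}$ are constant, and $t_j$ is the coordinate $x_{i_j}$ for a fixed free index $i_j$. For $j=1$, use case (i) and remove $k$ indices other than that of $x_0$. For $j\ge2$, use case (ii) with $i=i_{j-1}$, and let $p(t)$ be the index of $x_{j-1,\lfloor Tt\rfloor\bmod n}$. This map has period $n/T$, which is smaller than $2d^{-15}d^{-30(j-1)}$. So we may take $\lambda=2/n$. At most $(k+1)L$ indices are ever removed, and $\lambda(k+1)L\le8L^2k/d\le1/2$. Case (ii) makes $t_{j-1}$ constant and leaves the entry it points to free, as required.

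Summing the increases of the loss over the $L$ steps gives
\[
 \E_{\Phi_L}(G-h_L)^2\le\|G-h_L\|^2+CL^3k/d\,.
\]
On $\Phi_L$ we have $h_L=\chi(Tx_{i_L})$ with $\chi(t)=(-1)^{\lfloor t\rfloor}$. By Lemma~\ref{lem:correlation}, the left side is at least $1-Cd^{2-10L}$. Finally, clipping $F$ does not increase its error, and the clipped $F$ is within $d^{-2}$ of $G$ on $\XX$. Hence $\|F-h_L\|^2\ge\|G-h_L\|^2-4d^{-2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:network}]
Let $d=\lfloor S^{1/(42L)}\rfloor$ and $T=d^{40L}$. If $c$ is small and $S$ is large, then $d$ is large, $L\le d^{1/16}$ and $d^{1/8}\ge S^{1/(400L)}$. On $[-1,1]$, the function $\psi(Tt)$ is a constant plus a combination of the $2T$ nodes $\relu(Tt-l)$, $-T\le l<T$, with coefficients at most $4$ in absolute value. So the function $g$ in \eqref{eq:additive} is a 2-layer network of size at most $3dT\le S$.

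Let $F$ have depth $L$ and norm at most $\exp(d^{1/8})$. Lemma~\ref{lem:finite} applies with $k=\lfloor d^{1/4}\rfloor$. Let $G$ be $y_L$ clipped to $[-\sqrt{3d},\sqrt{3d}]$, an interval that contains the range of $g$. Apply Lemma~\ref{lem:iterate} with $\varphi=(G-g)^2/(12d)$, using case (i) at every step. This gives
\[
 \E_{\Phi_L}(G-g)^2\le\|G-g\|^2+CL/d\,.
\]
Let $g_I$ be the part of the sum \eqref{eq:additive} over the free set $I$ of $\Phi_L$. Then $|g-g_I|\le kL\sqrt{3/d}=o(1)$ as $d\to\infty$. Under $\E_{\Phi_L}$, the variables $\psi(Tx_i)$, $i\in I$, are independent. Each has mean $O(d^{-10})$ and second moment $1/3+O(d^{-10})$, because $x_i$ ranges over at least $d^{10}$ periods. Hence $\E_{\Phi_L}g_I^2=1-o(1)$. By Lemma~\ref{lem:correlation}, $|\E_{\Phi_L}Gg_I|\le Cd^{-7}$. It follows that $\E_{\Phi_L}(G-g)^2\ge1-o(1)$, and
\[
 \|F-g\|\ge\|G-g\|-d^{-2}\ge1-o(1)>1/2\,.\qedhere
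\]
\end{proof}

\section{Proof of the Upper Bounds}
\label{app:upper}

Affine functions belong to $\HH$. Indeed $v\cdot\tilde z=2\E[(v\cdot\omega)\relu(\omega\cdot\tilde z)]$, so $\|v\cdot\tilde z\|_\HH\le2|v|$. The next lemma shows that one layer can multiply a small coordinate by an arbitrary Lipschitz function of another coordinate.

\begin{lemma}
\label{lem:gate}
Let $G:\R\to\R$ be $\Lambda$-Lipschitz and vanish outside $[-1,1]$. For each index $a$ there is $f\in\HH$ on $\R\times\R^m$ with $\|f\|_\HH\le4\pi\Lambda$ and $|f(t,y)-y_aG(t)|\le4\Lambda|y|^2$ for all $(t,y)$.
\end{lemma}

\begin{proof}
Write $\omega=(u,v,b)$ and $s=-b/u$. Put $g=2\pi(1+s^2)G'(s)\mathbf 1_{u>0}$, so that $|g|\le4\pi\Lambda$. Given $u>0$, the variable $s$ is standard Cauchy. Hence $\E[g\mathbf 1_{ut+b>0}]=\int_{-\infty}^tG'=G(t)$. Define
\[
 f(t,y)=\E[g\,v_a\,\relu(ut+v\cdot y+b)]=y_a\,\E[g\mathbf 1_{ut+v\cdot y+b>0}]\,,
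\]
where the second equality is Gaussian integration by parts in $v_a$. The first expression gives the norm bound. The angle between $(t,0,1)$ and $(t,y,1)$ is at most $|y|$, so the two indicators differ with probability at most $|y|/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(a)]
Let $\eta=\epsilon^2/(40LT)$ and $\delta=\eta^2/(8d^2)$. To a set $E\subset[-1,1]$ associate the function $\min(1,\dist(t,\R\setminus E)/\eta)$. Let $G_a$ be this function for the set where $\lfloor Tt\rfloor\equiv a\pmod n$. Let $G$ be the difference of these functions for the sets where $\lfloor Tt\rfloor$ is even and odd. Call $x$ safe if every $t_j$ is at distance at least $2\eta$ from $T^{-1}\mathbb Z$. Each $t_j$ is uniform on $[-1,1]$, so unsafe inputs have probability at most $4L\eta T$.

The first layer outputs $(t,y)$ with $t=x_0$ and $y=\delta(x,1)$. For $1\le j<L$, layer $j+1$ copies $y$ and replaces $t$ by an approximation of $\sum_aG_a(t)x_{j,a}$. We obtain it by adding $n$ functions from Lemma~\ref{lem:gate} and dividing by $\delta$. Layer $L+1$ approximates $G(t)$ in the same way, using the constant coordinate of $y$. In each layer the error is at most $8d^2\delta/\eta=\eta$, and the norm is at most $Cd/(\delta\eta)\le(d^L/\epsilon)^C$.

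Suppose that $x$ is safe and $|t-t_j|\le\eta$. Then $G_a(t)$ equals $1$ for $a=\lfloor Tt_j\rfloor\bmod n$ and $0$ for all other $a$, and $G(t)=(-1)^{\lfloor Tt_j\rfloor}$. By induction, $t$ is within $\eta$ of $t_j$ after layer $j$, and the output is within $\eta$ of $h_L(x)$. On all inputs the output is bounded by $2$. So $\|F-h_L\|^2\le\eta^2+36L\eta T\le\epsilon^2$.
\end{proof}

\begin{lemma}
\label{lem:smooth}
For $S\ge2$ and $0<\epsilon<1$, a 2-layer ReLU network of size at most $S$ is within $\epsilon$, uniformly on $\XX$, of a function in $\HH$ of norm at most $(S/\epsilon)^{Cd}$.
\end{lemma}

\begin{proof}
Normalize the inner weights to unit length. The outer weights then have $\ell^1$ norm at most $S^3$. Replace each node $\relu(v\cdot\tilde x)$ by the average of $\relu(\omega\cdot\tilde x)$ over the cube $|\omega-v|_\infty\le\tau$, where $\tau=\epsilon/(S^3(d+1))$. The total error is at most $\epsilon$. The uniform distribution on this cube has density at most $(C/\tau)^{d+1}$ with respect to the standard Gaussian, which bounds the norm of each averaged node.
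\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}(c)]
With $G_a$ and $G$ as above, consider
\[
 \sum_{a_1,\dots,a_{L-1}}G_{a_1}(x_0)\,G_{a_2}(x_{1,a_1})\cdots G_{a_{L-1}}(x_{L-2,a_{L-2}})\,G(x_{L-1,a_{L-1}})\,,
\]
which is read as $G(x_0)$ when $L=1$. At most one term is nonzero at any point. The sum equals $h_L$ on safe inputs, so it is within distance $\epsilon$ of $h_L$. Each of its $n^{L-1}$ terms is a bounded $\poly(d)$-Lipschitz function of $L$ coordinates.

We use two known facts. In fixed dimension, a function on a cube that is bounded by $\Lambda$ and $\Lambda$-Lipschitz is uniformly within $\gamma$ of an element of $\HH$ of norm $\poly(\Lambda/\gamma)$, for $\Lambda\ge1\ge\gamma$ \citep[Proposition~6]{Bach2017}. Such an element is within $L^2$ distance $\gamma$ of a 2-layer network of size $\poly(\Lambda/\gamma)$ \citep[Corollary~3]{Sun2018}. Apply both to each term with $\gamma=\epsilon n^{-L}$, and add the results. This gives a network of size $\poly(d)$ within $3\epsilon$ of $h_L$. Now apply Lemma~\ref{lem:smooth} and rescale $\epsilon$.
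\end{proof}

For Theorem~\ref{thm:network} we need layers that evaluate polynomials. The following lemma is close to Lemma~3 of \citet{Sun2018}.

\begin{lemma}
\label{lem:polynomial}
Let $P$ be a polynomial on $\R^m$ of degree at most $D$, where $D\ge1$, whose coefficients have $\ell^1$ norm at most $A$. For $0<\delta\le1$ there is $f\in\HH$ with $\|f\|_\HH\le3A(D+1)!\,\delta^{-D}$ and $|f(\delta y)-P(y)|\le2^{D+1}ADm\delta^2$ for $|y|_\infty\le2$.
\end{lemma}

\begin{proof}
Using the last coordinate of $\tilde z$, write each monomial in $z$ as $\tilde z^\alpha$ with $p=|\alpha|_1$ even and $p\le D+1$. The Hermite polynomials satisfy
\[
 \E[\mathrm{He}_\alpha(\omega)\relu(\omega\cdot\tilde z)]=c_p\,\tilde z^\alpha|\tilde z|^{1-p}\,,
\]
where $c_0=1/\sqrt{2\pi}$ and $c_p=\mathrm{He}_{p-2}(0)/\sqrt{2\pi}$ for $p\ge2$. This follows by conditioning on $\omega\cdot\tilde z$ and, for $p\ge2$, integrating by parts twice. Since $|c_p|\ge1/3$, the function $\tilde z^\alpha|\tilde z|^{1-p}$ has norm at most $3\sqrt{p!}$. Moreover $\big||\tilde z|^{1-p}-1\big|\le D|z|^2/2\le2Dm\delta^2$ at $z=\delta y$. Divide each term by the appropriate power of $\delta$, and add.
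\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:network}]
For $L=1$, use Lemma~\ref{lem:smooth}. For $L\ge2$, put $u_i=v_i\cdot\tilde x/(2S^2)\in[-1,1]$. The network equals $S^2\sum_i\alpha_i(u_i+|u_i|)$.

We compute signs by the Newton--Schulz map $P(y)=(3y-y^3)/2$. It is odd, it is $3/2$-Lipschitz on $[-\sqrt2,\sqrt2]$, and it sends this interval into $[-1,1]$. Also $P(y)\ge11y/8$ on $[0,1/2]$, and $1-P(y)\le\frac34(1-y)$ on $[1/2,1]$. Hence there is $J=O(\log S)$ such that
\[
 \big|uP^{\circ j}(u)-|u|\big|\le1/(4S^4)\qquad\text{for }|u|\le1\text{ and }j\ge J\,.
\]
Assume $L\le J+1$, since further layers can be taken to be the identity. Let $\ell=\lceil J/(L-1)\rceil$ and $D=3^\ell+1$. The first layer outputs $\delta(u,y)$ with $y=u$. Each of the layers $2,\dots,L-1$ copies $u$ and replaces every $y_i$ by $P^{\circ\ell}(y_i)$, keeping the scale $\delta$. The last layer evaluates $S^2\sum_i\alpha_iu_i(1+P^{\circ\ell}(y_i))$. With exact evaluation, the output is within $1/4$ of the network.

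These polynomials have degree at most $D$, and their coefficients have $\ell^1$ norm at most $2^{D+1}S^4$. In total $P$ is applied at most $2J$ times, so an error made in one layer is amplified by at most $S^C$. Thus Lemma~\ref{lem:polynomial}, with $\delta=8^{-D}S^{-C'}$ and $C'$ large enough, realizes all the layers with total error at most $1/4$. The logarithm of the norm is $O(D^2+D\log S)$.

We have $D\le4S^{C/L}$, and $\log S\le S^{1/L}$ when $L\le\log S/\log\log S$. This gives the first upper bound. For $L=J+1$ we have $D=4$, which gives the second.
\end{proof}

\section{Proof of the Sample Complexity Separation}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
The first claim is trivial if $m>d^{d/4}$. Otherwise, with probability at least $1-m^2d^{-d}\ge1-d^{-d/2}$, all sample points are at mutual distance at least $1/d$. The angle $\theta_{ij}$ between $\tilde x_i$ and $\tilde x_j$ then satisfies
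\[
 \sin\theta_{ij}\ge\frac{|x_i-x_j|}{d+1}\ge\frac1{2d^2}\qquad(i\ne j)\,.
\]
For $p=8d^6$, we get $\cos^p\theta_{ij}\le e^{-d^2}\le1/(2m)$. So the matrix $(\cos^p\theta_{ij})$ has least eigenvalue at least $1/2$. Every term of the Taylor series of $\kappa$ contributes a positive semidefinite matrix to the Gram matrix of $K$, and $|\tilde x_i|\ge1$. The Gram matrix therefore has least eigenvalue at least $\kappa_p/2$. Hence the labels have an interpolant in $\HH$ of norm at most $\sqrt{2m/\kappa_p}\le(dm)^C$. Adding identity layers shows that $\hat F$ has norm at most $(dm)^C$. Now apply Theorem~\ref{thm:hierarchy}(b).

For the second claim, the matching pursuit in Lemma~\ref{lem:finite} works for any accuracy. It approximates each machine in the class within $\epsilon^2/100$, uniformly on $\XX$, by a composition of kernel expansions with $\poly(d/\epsilon)$ centers. The width is at most $d+2$, so these have $\poly(d/\epsilon)$ real parameters. The parameters are polynomially bounded, and for fixed $L$ the output depends on them with a polynomial Lipschitz constant. Thus the class has a uniform cover at scale $\epsilon^2/50$ whose cardinality has logarithm $\poly(d/\epsilon)$. By Hoeffding's inequality and a union bound, with $\poly(d/\epsilon)$ examples and probability $0.99$, all empirical risks of clipped machines are within $\epsilon^2$ of their expectations. The class contains a machine of risk at most $\epsilon^2$, so the empirical minimizer has risk at most $3\epsilon^2$.
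\end{proof}

\section{Proof of the Extension to Other Kernels}

\begin{proof}[Proof of Proposition~\ref{prop:kernels}]
In this proof, constants may depend on $L$ and the kernel. The lower bounds use the kernel only through Lemmas~\ref{lem:finite} and~\ref{lem:extension}.

For a dot product kernel, the proof of Lemma~\ref{lem:extension} is unchanged. For a radial kernel, put $K^\circ(u,\zeta)=\int e^{-s(\zeta-u)\cdot(\zeta-u)}\dd\nu(s)$. Since $|\zeta_0-u|\ge b$, the real part of $(\zeta-u)\cdot(\zeta-u)$ is positive on the ball. So $K^\circ(u,\cdot)$ is holomorphic there and bounded by $1$. This is at most $|u||\zeta|$ for the vectors in \eqref{eq:finite}, whose last coordinates are $1$.

Both families satisfy $1\le K(z,z)\le|\tilde z|^2$, and neither kernel changes when zeros are appended to both arguments. So the construction in Lemma~\ref{lem:finite} is unchanged. The Lipschitz bound in \eqref{eq:lipschitz} is replaced by
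\[
 |f(z)-f(z')|\le CM_0\|f\|_\HH|z-z'|^\alpha\qquad\text{for }|\tilde z|\le M_0,\ |z-z'|\le1\,.
\]
The errors now satisfy $e_j\le CRM_0(e_{j-1}+\gamma\sqrt d)^\alpha$ as long as $e_{j-1}+\gamma\sqrt d\le1$. For fixed $L$, the choice $\gamma=(dR)^{-C'}$ with $C'$ large enough gives $e_L\le d^{-2}$. Thus Lemma~\ref{lem:finite} holds with a larger $C_0$, and both lower bounds follow as in Appendix~\ref{app:lower}.

For the upper bound we need a radial version of Lemma~\ref{lem:gate}. Let $G$ be as in that lemma, with $|G|\le1$. Let $G^\delta(t)=G(\delta^2t)$ and $\gamma_s(t)=\sqrt{s/\pi}\,e^{-st^2}$. In the RKHS of the Gaussian kernel $e^{-s|z-z'|^2}$, the function $y_ae^{-s|y|^2}$ has norm $(2s)^{-1/2}$, and $G^\delta*\gamma_s$ has norm at most $\sqrt{s/\pi}\,\|G^\delta\|_{L^1}$. The kernel is a product over coordinates, so
\[
 f_s(t,y)=y_ae^{-s|y|^2}(G^\delta*\gamma_s)(t)
\]
has norm at most $2\delta^{-2}$. Average $f_s$ over $\nu$ conditioned on a compact subinterval of $(0,\infty)$ of positive mass. The result $f$ has norm at most $C\delta^{-2}$ in the RKHS of $K$, and
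\[
 |f(\delta^{-2}t,y)-y_aG(t)|\le C|y|\big(\Lambda\delta^2+|y|^2\big)\,.
\]
Omitting the factor $y_a$ gives a function of norm at most $C\delta^{-2}$ that approximates $G(t)$ within $C(\Lambda\delta^2+|y|^2)$.

Now repeat the proof of Theorem~\ref{thm:hierarchy}(a) with the state $(\delta^{-2}t,\delta x)$. The skip connections provide the first layer and copy $\delta x$, and the last layer uses the version without $y_a$. For a suitable $\delta=1/\poly(d/\epsilon)$, the error in $t$ is at most $\eta$ in each layer, and all norms are $\poly(d/\epsilon)$.
\end{proof}

\end{document}
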